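# A Real Complexity View: Single Layer Attention Is $\exists\mathbb R$-Hard to Approximate, and Can Need Doubly Exponential Value Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Song, Wang and Yin studied the training of one attention layer through the loss
$$L(X,Y)=\|D(X)^{-1}\exp(A_1XA_2^\top)A_3Y-B\|_F^2,$$
where both the query-key matrix $X$ and the value matrix $Y$ are unknown. Their fast algorithm relies on bounded weights, a regularizer and a good starting point. We ask what it costs to leave $Y$ free.

Although $Y$ enters only through linear least squares, its freedom makes even very weak approximation as hard as the existential theory of the reals. For self-attention on one sequence, $A_1=A_2=A_3\in\mathbb Z^{n\times d}$, and every fixed $\gamma\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish $\inf L=0$ from $\inf L\ge(1-d^{-1+\gamma})\|B\|_F^2$. The choice $Y=0$ already has loss $\|B\|_F^2$. We also construct instances of $\mathrm{poly}(d)$ bits with $\inf L=0$ on which improving on $Y=0$ by one percent requires $\|Y\|\ge 2^{2^{\Omega(d)}}$.

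Conversely, the problem lies in $\exists\mathbb R$, and doubly exponential weights always suffice. The hardness survives a quadratic penalty of any strength on $X$, while a quadratic penalty on $Y$ puts approximation in $\mathsf{NP}$.

## 1 Introduction

Large language models are built from attention layers [VSP+17], so fitting a single layer is a basic test case for a theory of their training. Several early formulations removed the value matrix and fitted only the softmax; see, for example, [DLS23]. Gao, Song, Wang and Yin [GSWY23] kept both matrices as variables.

**Definition 1.1** (Attention optimization [GSWY23]). Let $A_1,A_2,A_3,B\in\mathbb Q^{n\times d}$. For $X,Y\in\mathbb R^{d\times d}$, put
$$D(X):=\mathrm{diag}(\exp(A_1XA_2^\top)\mathbf 1_n),\qquad S(X):=D(X)^{-1}\exp(A_1XA_2^\top),$$
where $\exp$ acts entrywise, and
$$L(X,Y):=\|S(X)A_3Y-B\|_F^2,\qquad \mathrm{OPT}:=\inf_{X,Y}L(X,Y).$$
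A *self-attention instance* has $A_1=A_2=A_3=A$. The rows of $A$ are its *tokens*.

The algorithm of [GSWY23] is a sketched Newton method whose iterations run in matrix multiplication time. Its analysis bounds the norms of $X$ and $Y$, starts near a local minimum, and adds the penalty
$$\|WA_1XA_2^\top\|_F^2+\|WA_3Y\|_F^2 \tag{1}$$
for a positive diagonal matrix $W$.

Restricting $X$ is natural, since $X$ sits inside an exponential. The restriction on $Y$ looks like a convenience, since the best $Y$ for a given $X$ has a closed form. This suggests the following question.

<p align="center"><i>If the value matrix is left free, how large must it be, and how hard is it to do noticeably better than Y = 0?</i></p>

The answer involves the class $\exists\mathbb R\supseteq\mathsf{NP}$ of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. Our main result is the following.

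**Theorem 1.2** (Hardness of approximation). *Fix $\gamma\in(0,1)$. For self-attention instances with $B\ne0$, it is $\exists\mathbb R$-hard to distinguish these two cases.*

- **Yes.** *For every $\eta>0$ there are $X,Y$ with $\|X\|\le\eta$ and $L(X,Y)\le\eta$.*
- **No.** *For all $X,Y$, we have $L(X,Y)\ge(1-d^{-1+\gamma})\|B\|_F^2$.*

The same construction gives an unconditional bound on the weights.

**Theorem 1.3** (Size of the value matrix). *Fix $\rho\in(0,1)$. For every sufficiently large $d$, there is a self-attention instance of $\mathrm{poly}(d)$ bits with $\mathrm{OPT}=0$ on which*
$$L(X,Y)\le(1-\rho)\|B\|_F^2\quad\Longrightarrow\quad\|Y\|\ge2^{2^{\Omega(d)}}.$$

The next theorem shows that $\exists\mathbb R$ is the right class and that two exponentials is the right number.

**Theorem 1.4** (Upper bounds). *Let $c,\epsilon>0$ be rational, and let $\ell$ be the total bit length of the input.*

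- **Part 1.** *Deciding whether $\mathrm{OPT}<c$ is in $\exists\mathbb R$, and hence is $\exists\mathbb R$-complete.*
- **Part 2.** *Some $X,Y$ with $\|X\|\le2^{\mathrm{poly}(\ell)}$ and $\|Y\|\le2^{2^{\mathrm{poly}(\ell)}}$ satisfy $L(X,Y)\le\mathrm{OPT}+\epsilon$.*
- **Part 3.** *Let the input also contain a rational positive diagonal matrix $W$. Distinguishing whether $L(X,Y)+\|WA_3Y\|_F^2$ is somewhere at most $c$, or everywhere at least $c+\epsilon$, is a promise problem in $\mathsf{NP}$.*

The tokens in Theorem 1.2 have integer entries with polynomially many bits, and we do not know whether small entries give the same gap for self-attention. When $A_1,A_2,A_3$ may differ, entries in $\{-4,\dots,4\}$ suffice (Theorem 6.1).

**Relationship with regularization.** The two terms of (1) play different roles. In the Yes case of Theorem 1.2, the loss and $X$ tend to zero together. Adding the first term, with any $W$, therefore leaves the gap intact. Adding only the second term puts approximation in $\mathsf{NP}$, even when $W$ is exponentially small. Our results do not conflict with the local, regularized guarantee of [GSWY23].

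**Relationship with bounded entries.** Small logits make attention and its gradient faster to approximate [AS23, AS24]. They do not help with the optimal loss: Theorem 1.2 remains true if the logits are confined to any neighborhood of zero.

**Roadmap.** Section 2 reviews earlier work, Section 3 outlines the proofs, and Section 4 collects notation and cited facts. Section 5 constructs a gap problem for quartic forms. Section 6 reduces it to attention with three different inputs. Section 7 builds the self-attention instance, and Sections 8 and 9 prove its completeness and soundness. Section 10 derives the main theorems.

## 2 Related Work

**Attention optimization.** Alman and Song [AS23, AS24] determine when one forward pass or one gradient can be approximated in subquadratic time. Global learning guarantees are known for random inputs [CL24, GSB26] and for chosen queries [BSHK26]. We study the optimal loss of one head on one worst-case sequence.

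**Training and $\exists\mathbb R$.** Exact training is $\exists\mathbb R$-complete for networks with linear activations [AKM21] and for fully connected ReLU networks [BHJ+23]. Sigmoid networks lead to the existential theory of the reals with exponentiation [HHKV23]. These results concern meeting a loss threshold exactly. We know of no earlier architecture for which it is $\exists\mathbb R$-hard to distinguish vanishing squared loss from nearly the loss of the zero predictor.

**Gap problems over the reals.** Stade [Sta26] proved a PCP theorem for $\exists\mathbb R$, with geometric applications in [DHK+26]. There the gap is in the fraction of constraints that hold exactly. Our gap is in a continuous loss, and we use no PCP theorem.

The closest idea is due to Deligkas, Fearnley, Melissourgos and Spirakis [DFMS22]. They show that allowing additive error in every constraint does not simplify the existential theory of the reals when the variables are unbounded. Section 5 combines this viewpoint with the repeated squaring argument of Schaefer and Štefankovič [SS17]. Our main contribution is to realize such a gap, nearly as large as possible, in a self-attention layer where no weight can be fixed or masked.

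**Limits of networks.** Best approximations can fail to exist for low-rank tensors [dSL08] and for networks of fixed size [PRV21]. Producing polynomials from small inner weights and large outer weights is a classical device [LLPS93], which we use in Section 8. Removing exponentials by a change of variables on integer inputs is also classical; see [BW96].

## 3 Technique Overview

### 3.1 Creating the Gap

**A question that ignores scale.** After minimizing over $Y$, the loss is the squared distance from $B$ to the column space of $S(X)A_3$. A tiny column is therefore as useful as a large one. We turn a polynomial system into two nonnegative forms $F$ and $J$. If the system is solvable, then $F=0<J$ at some point. Otherwise $J\le F$ everywhere.

**Hiding an oscillation.** We arrange for the values to compute $\Lambda FG+JT$. Here $T$ can alternate in sign $m$ times, $G$ is a sum of six exponentials, and $\Lambda G\gg|T|$. The target alternates in sign. In the Yes case, we make $F$ vanish and let $Y$ magnify the remaining term. In the No case, $JT$ is always a small relative perturbation of $\Lambda FG$.

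### 3.2 Controlling Self-Attention

When $A_1=A_2=A_3$, every coordinate can serve as a query, a key or a value. This creates three unintended ways to fit the target.

**Attending to value coordinates.** Doing so adds a term that could cancel $\Lambda FG$. We make this term an odd function of the query. Almost all tokens come in opposite pairs with equal targets, so an odd term does not correlate with the target.

**Using the denominator.** The softmax denominator contains the same exponentials as $T$. We add many copies of a few long *guard* keys. They make the denominator close to a short exponential sum, in relative error, for every query.

**Reading key coordinates.** Through $Y$, the output can use the key coordinates, and these may reveal the oscillation. There are only $k+5$ coordinates other than the values, where $k$ is the number of variables of $F$. We use a target with $r\gg k$ orthogonal columns, so they explain only an $O(k/r)$ fraction of it.

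## 4 Preliminary

Section 4.1 states the results that we cite. Section 4.2 introduces exponential sums.

**Notation.** We write $[m]=\{1,\dots,m\}$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a polynomial $F$, the sum of the absolute values of its coefficients is $\|F\|_1$. We abbreviate
$$\mathrm{sh}(x):=e^x-e^{-x},\qquad \mathrm{ch}(x):=e^x+e^{-x}.$$
A function of a vector is *even* if $f(-q)=f(q)$, and *odd* if $f(-q)=-f(q)$.

### 4.1 Basic Facts

**Fact 4.1** (ETR-INV [AAM22]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^\nu$.*

**Fact 4.2** (Theorem 1 of [JPT13], for the sphere). *Let $g$ be an integer polynomial of degree at most $4$ in $k_0\ge2$ variables. Let $C\ge2k_0+2$ bound the absolute values of its coefficients. If the minimum of $g$ on the unit sphere is positive, then it is at least $(2^{4-k_0/2}\,C\,4^{k_0})^{-k_08^{k_0}}$.*

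**Fact 4.3** ([BR10]; see also [SS17]). *A satisfiable system of integer polynomial equations and inequalities, of bounded degree and total bit length $\ell$, has a solution of norm at most $2^{2^{\mathrm{poly}(\ell)}}$.*

**Fact 4.4** (See [BE95]).

- **Part 1.** *A function $\sum_{i=1}^Kc_ie^{\lambda_is}$ with real $c_i,\lambda_i$ either vanishes identically or has fewer than $K$ real zeros.*
- **Part 2** (Markov). *A polynomial $P$ of degree at most $K$ satisfies $\max_{[a,b]}|P'|\le\frac{2K^2}{b-a}\max_{[a,b]}|P|$.*

### 4.2 Exponential Sums

**Definition 4.5.** An *integer exponential sum* is a finite sum $f(q)=\sum_ac_ae^{\langle a,q\rangle}$ over distinct integer vectors $a$, with integer coefficients. Its *weight* is $\|f\|_1:=\sum_a|c_a|$. Its *radius* is the largest $\|a\|_1$ with $c_a\ne0$. We also define
$$\Gamma_R(q):=\sum_i\mathrm{ch}(Rq_i).$$

Under products, weight is submultiplicative and radius is subadditive. A sum is even exactly when $c_a=c_{-a}$ for all $a$. If $\|a\|_1\le R$, then $e^{\langle a,q\rangle}\le e^{R\|q\|_\infty}\le\Gamma_R(q)$. Hence every sum $f$ of radius at most $R$ satisfies
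$$|f(q)|\le\|f\|_1\,\Gamma_R(q)\qquad\text{for all }q. \tag{2}$$

For an integer quartic form $F$ in $k$ variables, put
$$\widehat F(t):=F(\mathrm{sh}(t_1),\dots,\mathrm{sh}(t_k)).$$
This is an even integer exponential sum of radius at most $4$ and weight at most $16\|F\|_1$.

## 5 A Gap Problem for Quartic Forms

This section supplies the starting point for both reductions.

**Definition 5.1.** A *pair* consists of two nonzero, nonnegative quartic forms $F,J\in\mathbb Z[\xi_1,\dots,\xi_k]$.

- The pair is *separated* if $F(\xi)=0<J(\xi)$ for some real $\xi$.
- For $\kappa\ge0$, it is *$\kappa$-dominated* if $J(\xi)\le F(\xi)+\kappa\xi_1^4$ for all real $\xi$.

**Lemma 5.2.** *Pairs with $\|F\|_1+\|J\|_1\le\mathrm{poly}(k)$ can be constructed as follows.*

- **Part 1.** *For each $k\ge3$, there is a pair that is both separated and $2^{-2^{k-2}}$-dominated.*
- **Part 2.** *An ETR-INV instance can be mapped in polynomial time to a pair that is separated if the instance is satisfiable, and $0$-dominated otherwise.*

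*Proof.* **Proof of Part 1.** Put $p=k-2$, and name the variables $x_0,z_1,\dots,z_p,\bar z$, with $\xi_1=x_0$. Define $J:=x_0^2z_p^2$ and
$$F_1:=(4x_0z_1-x_0^2)^2+\sum_{i=1}^{p-1}(x_0z_{i+1}-z_i^2)^2+(x_0^2-z_p^2-\bar z^2)^2.$$
We have $F_1=0<J$ at $x_0=1$, $z_i=4^{-2^{i-1}}$, $\bar z=(1-z_p^2)^{1/2}$. We claim that
$$J\le72F_1+2^{-2^p}x_0^4. \tag{3}$$

This is clear when $x_0=0$. By homogeneity, we may assume $x_0=1$. Put $\eta=\sqrt{F_1}$, so that each expression squared in $F_1$ has absolute value at most $\eta$.

If $\eta>1/8$, then $z_p^2\le1+\eta\le72\eta^2$.

If $\eta\le1/8$, put $\alpha_i=2^{-1-2^{i-1}}$, so that $\alpha_1=1/4$ and $\alpha_{i+1}=2\alpha_i^2$. The bound $|z_i|\le\alpha_i+2\eta$ holds for $i=1$. It passes from $i$ to $i+1$ because
$$|z_{i+1}|\le z_i^2+\eta\le2\alpha_i^2+8\eta^2+\eta\le\alpha_{i+1}+2\eta.$$
Thus $z_p^2\le2\alpha_p^2+8\eta^2\le2^{-2^p}+8F_1$. This proves (3), and we take $F=72F_1$.

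**Proof of Part 2.** Remove repeated equations, leaving $O(\nu^3)$ of them. Replace the three kinds of equations by the quadratic forms
$$x_0(x_i-x_0),\qquad x_0(x_i+x_j-x_l),\qquad x_ix_j-x_0^2.$$
For each $i\in[\nu]$, add a variable $\bar x_i$ and the form $(2x_i-x_0)(2x_0-x_i)-\bar x_i^2$. Let $F_0$ be the sum of the squares of all these forms.

A zero of $F_0$ with $x_0=0$ has $2x_i^2+\bar x_i^2=0$ for every $i$, so it is the origin. A zero with $x_0=1$ exists exactly when the instance has a solution in $[1/2,2]^\nu$. If there is no solution, then $F_0$ is positive on the unit sphere. Fact 4.2 then gives $F_0\ge2^{-2^p}x_0^4$ for an explicit $p=O(\nu)$.

Take $F_1$ and $J$ from Part 1, with this $p$ and the same variable $x_0$. Set $F:=F_0+72F_1$. If the instance is satisfiable, the zeros of $F_0$ and $F_1$ with $x_0=1$ combine to give $F=0<J$. Otherwise, (3) gives $J\le F$. ∎

## 6 Three Different Inputs With Small Entries

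The role of $Y$ is easiest to see when queries, keys and values can be chosen separately.

**Theorem 6.1.** *Consider instances with all entries in $\{-4,\dots,4\}$ and $\|B\|_F^2=n$. It is $\exists\mathbb R$-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n-1$.*

*Proof.* Take the pair from Part 2 of Lemma 5.2. Put $\Lambda=64(\|F\|_1+\|J\|_1)$ and $d=k+1$. For $q=(t,u)\in\mathbb R^k\times\mathbb R$, write
$$\Lambda\widehat F(t)\,\mathrm{ch}(u)+\widehat J(t)\,\mathrm{sh}(u)=\sum_{i=1}^{n_0}\sigma_ie^{\langle a_i,q\rangle},\qquad\sigma_i\in\{\pm1\},$$
where $n_0$ is the weight of the left side and exponents may repeat. Then $n:=2n_0\le\Lambda^2$.

The rows of $A_2$ are $a_1,\dots,a_{n_0},-a_1,\dots,-a_{n_0}$. The first column of $A_3$ is $(\sigma_1,\dots,\sigma_{n_0},0,\dots,0)$. The first column of both $A_1$ and $B$ is $b=(\mathbf 1_{n_0},-\mathbf 1_{n_0})$. All other columns of $A_1,A_3,B$ are zero.

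Let $q$ be the first row of $X$. Row $j$ of $A_1X$ is $b_jq$. The keys are symmetric, so all rows have the same softmax denominator $Z>0$. The first column of $S(X)A_3$ is therefore $\alpha\mathbf 1_n+\beta b$, where
$$\alpha=\Lambda\widehat F(t)\,\mathrm{ch}(u)/Z,\qquad\beta=\widehat J(t)\,\mathrm{sh}(u)/Z.$$
The other columns vanish. Since $\langle\mathbf 1_n,b\rangle=0$,
$$\min_YL(X,Y)=n-\frac{n\beta^2}{\alpha^2+\beta^2},$$
where the fraction is read as zero if $\alpha=\beta=0$.

If the pair is separated, we can make $\alpha=0\ne\beta$, because $\mathrm{sh}$ maps onto $\mathbb R$. If the pair is $0$-dominated, then $|\beta|\le\alpha/\Lambda$ for every $X$. The loss is then at least $n-n/\Lambda^2\ge n-1$. ∎

## 7 The Self-Attention Instance

Section 7.1 defines the oscillating function. Section 7.2 defines the tokens and the target, and Section 7.3 computes the forward pass.

Throughout Sections 7–9, fix a pair $(F,J)$ in $k$ variables with $\|F\|_1+\|J\|_1\le\mathrm{poly}(k)$, and an integer $r\ge4(k+6)$. Set
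$$d:=r+k+5,\qquad\delta:=\frac1{5r},\qquad K:=768\,d\,r\,\|F\|_1,\qquad m:=(48K^2/\delta)^2.$$
The integer $m$ is even.

### 7.1 The Oscillating Function

Interpolate $(-1)^s$ on $[m]$, multiply by $(m-1)!$, and homogenize to degree $m$. This gives a binary form $Q$, with integer coefficients of $O(m\log m)$ bits, such that
$$Q(1,s)=(m-1)!\,(-1)^s\qquad\text{for }s\in[m].$$
For $u=(u_1,u_2)$, expand
$$Q(\mathrm{sh}(u_1),\mathrm{sh}(u_2))=\sum_{a\in\mathbb Z^2}c_ae^{\langle a,u\rangle}.$$
There are at most $(2m+1)^2$ terms, and $c_a=c_{-a}$ because $m$ is even. The coefficients are too large to encode by repeating tokens, so we move them into the exponents.

**Definition 7.1.** With a new scalar variable $w$, let
$$T(u,w):=\mathrm{sh}(w)\sum_a\mathrm{sh}(c_aw)\,e^{\langle a,u\rangle}.$$
Let $R$ be the radius of $T$. Put $G(u,w):=\Gamma_R(u_1,u_2,w)$ and $\Lambda:=\|T\|_1/\delta$. For $\theta=(t,u,w)\in\mathbb R^{k+3}$ and $l\in[r]$, define
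$$f(\theta):=\Lambda\widehat F(t)G(u,w)+\widehat J(t)T(u,w),\qquad\phi_l(\theta):=\mathrm{ch}((l-1)u_2).$$

The functions $T,G,f,\phi_l$ are even integer exponential sums, and $\|T\|_1\le4(2m+1)^2$. Moreover,
$$|T|\le\delta\Lambda G,\qquad\lim_{w\to0}\frac{T(u,w)}{4w^2}=Q(\mathrm{sh}(u_1),\mathrm{sh}(u_2)), \tag{4}$$
where the inequality comes from (2) and the limit comes from $\mathrm{sh}(x)=2x+O(x^3)$.

### 7.2 Tokens and Target

**Definition 7.2** (Keys). The multiset $\mathcal K\subset\mathbb Z^{k+3}\times\mathbb Z^r$ has two parts. Below, $\mathbf e_i$ denotes a standard basis vector.

- **Core keys.** For each $l\in[r]$ and each term $c\,e^{\langle a,\theta\rangle}$ of $f\phi_l$, include $|c|$ copies of $(a,\mathrm{sign}(c)\,\mathbf e_l)$. Let $n_c$ be the number of core keys.
- **Guard keys.** Put $R':=R+r+4$ and $M:=(n_c+32\|T\|_1)/\delta^2$. Include $M$ copies of each vector $\pm R'\mathbf e_i$, for $i\in[d-2]$.

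Every core key has $\ell_1$ norm at most $R'$. From now on, $\Gamma$ denotes $\Gamma_{R'}$ on $\mathbb R^{d-2}$.

**Definition 7.3** (Instance). Let $\Pi:=\{\pm(1,s):s\in[m]\}\subset\mathbb Z^2$.

- The rows of $A$ are all vectors $(\pi,a)\in\Pi\times\mathcal K$, with multiplicity. Thus $n=2m|\mathcal K|$. The last $r$ coordinates are the *value coordinates*.
- Let $P_1,\dots,P_r$ be a rational basis of $\mathrm{span}\{1,s^2,\dots,s^{2r-2}\}$ that is orthogonal on $[m]$ and satisfies $1\le\sum_{s\in[m]}P_l(s)^2\le4$.
- In row $(\pm(1,s),a)$, column $l\le r$ of $B$ equals $(-1)^sP_l(s)$. The other columns of $B$ are zero.

The basis is obtained by Gram–Schmidt over $\mathbb Q$, followed by scaling with powers of two. The numbers $m,\Lambda,\|f\|_1,n_c,M,n$ are all bounded by $\mathrm{poly}(d)$, and $R'$ has $O(m\log m)$ bits. Hence the instance can be written down in $\mathrm{poly}(d)$ time.

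The $r$ nonzero columns of $B$ are orthogonal. Their norms are at least $1$ and agree within a factor of two. Therefore
$$\|B\|_F\ge1,\qquad\|B\|^2\le\frac4r\|B\|_F^2. \tag{5}$$

### 7.3 Forward Computation

For $q=(\theta,v)\in\mathbb R^{k+3}\times\mathbb R^r$, define $Z(q):=\sum_{a\in\mathcal K}e^{\langle a,q\rangle}$.

**Lemma 7.4.** *Suppose that*

- *$X$ is arbitrary, and $H:=S(X)A$;*
- *$x$ is a token, and its* query *$q=(\theta,v)$ consists of the last $d-2$ coordinates of $X^\top x$.*

*Then the following statements hold.*

- **Part 1.** *$M\Gamma(q)\le Z(q)\le(1+\delta^2)M\Gamma(q)$.*
- **Part 2.** *The entry of $H$ in row $x$ and the $l$-th value column is*
$$\frac{\cosh(v_l)f(\theta)\phi_l(\theta)+O_l(q)}{Z(q)}, \tag{6}$$
*where $O_l$ is an odd function that vanishes when $v=0$.*
- **Part 3.** *The function $\theta\mapsto Z(\theta,0)$ is even.*

*Proof.* Split $f\phi_l=f_l^+-f_l^-$ according to the signs of its coefficients. Both parts are even, since $f\phi_l$ is even. By Definition 7.2,
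$$Z(q)=M\Gamma(q)+\sum_{l=1}^r\big(e^{v_l}f_l^+(\theta)+e^{-v_l}f_l^-(\theta)\big).$$
This gives Part 3. By (2), the sum over $l$ lies between $0$ and $n_c\Gamma(q)\le\delta^2M\Gamma(q)$, which gives Part 1.

The tokens form a product multiset. In a value column, the factor from $\Pi$ therefore cancels between the numerator and denominator of the softmax. The entry equals $(\partial Z/\partial v_l)(q)/Z(q)$. Differentiation gives (6), with
$$O_l(q)=\sinh(v_l)\big(f_l^+(\theta)+f_l^-(\theta)\big)+MR'\,\mathrm{sh}(R'v_l).$$
This proves Part 2. ∎

## 8 Completeness

We now fit the target when the pair is separated.

**Lemma 8.1.** *If $(F,J)$ is separated, then for every $\eta>0$ there are $X,Y$ with $\|X\|\le\eta$ and $L(X,Y)\le\eta$.*

*Proof.* By homogeneity, there are arbitrarily small points $\xi$ with $F(\xi)=0<J(\xi)$. We can therefore fix $t^*$ with $\|t^*\|_2\le\eta/2$ and $\widehat F(t^*)=0<\widehat J(t^*)$.

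For $\tau,w>0$, define $X$ as follows. The first two coordinates of $X^\top(\pi,a)$ are zero, and the remaining coordinates are
$$(\pi_1t^*,\ \tau\pi_1,\ \tau\pi_2,\ w\pi_1,\ 0_r).$$
For small $\tau$ and $w$, we have $\|X\|\le\eta$. Put $\theta_s:=(t^*,\tau,\tau s,w)$. By Lemma 7.4, the $l$-th value column of $H$ has entry
$$\frac{\widehat J(t^*)\,T(\tau,\tau s,w)\,\mathrm{ch}((l-1)\tau s)}{Z(\theta_s,0)}$$
in every row $(\pm(1,s),a)$.

The functions $\mathrm{ch}((l-1)z)$, for $l\in[r]$, span the polynomials of degree less than $r$ in $\mathrm{ch}(z)$. Write $P_l(s)=\sum_{j<r}p_{l,j}s^{2j}$, and put $\theta^*=(t^*,0,0,0)$. We can choose $Y$ so that column $l\le r$ of $HY$ has entries
$$\frac{Z(\theta^*,0)}{Z(\theta_s,0)}\cdot\frac{T(\tau,\tau s,w)}{4w^2(2\tau)^m(m-1)!}\cdot\sum_{j<r}p_{l,j}\Big(\frac{\mathrm{ch}(\tau s)-2}{\tau^2}\Big)^j,$$
and the other columns vanish.

Let $w\to0$, and then let $\tau\to0$. The first factor tends to $1$. By (4) and homogeneity, the second tends to $Q(1,s)/(m-1)!=(-1)^s$. The third tends to $P_l(s)$. Thus $HY\to B$. ∎

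## 9 Soundness

Section 9.1 bounds the correlation between a piecewise monotone function and an alternating polynomial. Section 9.2 applies this bound to the value columns, and Section 9.3 accounts for the remaining columns.

### 9.1 Alternating Sums

In this subsection, the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function are taken over the points of $[m]$.

**Lemma 9.1.** *Suppose that*

- *$\mathbb R$ can be split into at most $K$ intervals on each of which $g$ is monotone;*
- *$P$ is a polynomial of degree at most $K$.*

*Then $\big|\sum_{s=1}^m(-1)^sg(s)P(s)\big|\le\delta\|g\|_2\|P\|_2$.*

*Proof.* Put $\mathrm{TV}(g):=\sum_{s=1}^{m-1}|g(s+1)-g(s)|$. Each monotone run contributes at most $2\|g\|_\infty$, and so does each step between runs. Hence $\mathrm{TV}(g)\le4K\|g\|_\infty$. Likewise, $\mathrm{TV}(P)\le4K\|P\|_\infty$.

Let $\mu$ be the maximum of $|P|$ on the real interval $[1,m]$. By Markov's inequality, $|P|\ge\mu/2$ on a subinterval of length $(m-1)/(4K^2)$. Since $m\ge16K^2$, this subinterval contains at least $m/(8K^2)$ integers. It follows that $\|P\|_\infty\le\mu\le6K\|P\|_2/\sqrt m$. Now
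$$\Big|\sum_{s=1}^m(-1)^sg(s)P(s)\Big|\le\mathrm{TV}(gP)\le8K\|g\|_\infty\|P\|_\infty\le\frac{48K^2}{\sqrt m}\|g\|_2\|P\|_2,$$
where the first step pairs consecutive terms, the second uses $\mathrm{TV}(gP)\le\|g\|_\infty\mathrm{TV}(P)+\|P\|_\infty\mathrm{TV}(g)$, and the third uses $\|g\|_\infty\le\|g\|_2$. The last coefficient equals $\delta$. ∎

### 9.2 The Value Columns

**Definition 9.2.** Let $J_0(t):=\min\{\widehat J(t),\widehat F(t)\}$ and $f_0:=\Lambda\widehat FG+J_0T$. Given $X$, obtain $\widetilde H$ from $H=S(X)A$ by replacing $f$ with $f_0$ in (6). The functions $O_l$ and $Z$, and the first $k+5$ columns, stay unchanged.

The function $f_0$ is even. By (4) and $0\le J_0\le\widehat F$,
$$|f_0-\Lambda\widehat FG|\le\delta\,\Lambda\widehat FG. \tag{7}$$

**Lemma 9.3.** *The following statements hold for every $X$.*

- **Part 1.** *If the pair is $\kappa$-dominated, then every entry of $H-\widetilde H$ has absolute value at most $\kappa$.*
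- **Part 2.** *If $h$ is in the span of the value columns of $\widetilde H$, and $b$ is in the column space of $B$, then $|\langle h,b\rangle|\le5\delta\|h\|_2\|b\|_2$.*

*Proof.* **Proof of Part 1.** Domination gives $0\le\widehat J-J_0\le\kappa\,\mathrm{sh}(t_1)^4$. The sum $\mathrm{ch}(v_l)\,\mathrm{sh}(t_1)^4\,T\phi_l$ has weight at most $64\|T\|_1$ and radius at most $R'$. Thus an entry changes by at most
$$\frac{\kappa\,|\cosh(v_l)\,\mathrm{sh}(t_1)^4\,T\phi_l|}{Z}\le\frac{32\kappa\|T\|_1\Gamma}{M\Gamma}\le\kappa,$$
where the first step uses (2) and Part 1 of Lemma 7.4, and the second uses the choice of $M$.

**Proof of Part 2.** Let $h$ be the combination of the value columns with coefficients $y_1,\dots,y_r$. In a row with query $q$, it equals $(E(q)+O(q))/Z(q)$, where
$$E:=f_0\sum_{l=1}^ry_l\cosh(v_l)\phi_l\ \text{ is even},\qquad O:=\sum_{l=1}^ry_lO_l\ \text{ is odd}.$$
In row $(\pm(1,s),a)$, the vector $b$ equals $\beta(s):=(-1)^sP(s)$ for one polynomial $P$ of degree at most $2r-2\le K$.

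*Step 1: core rows.* The entries of $b$ do not depend on $a$, and the core keys form at most a $\delta^2$ fraction of $\mathcal K$. The restriction of $b$ to rows with a core key therefore has norm at most $\delta\|b\|_2$. These rows contribute at most $\delta\|h\|_2\|b\|_2$ to $|\langle h,b\rangle|$.

*Step 2: guard blocks.* Match each copy of a guard key $a$ with a copy of $-a$. For each copy $a$, form the block of rows
$$I=\{((1,s),a):s\in[m]\}\ \cup\ \{(-(1,s),-a):s\in[m]\}.$$
These blocks partition the remaining rows. Fix one block, and index its rows by $(\pm,s)$. Queries depend linearly on tokens, so the query of row $(\pm,s)$ is $\pm q(s)$ for an affine map $q:\mathbb R\to\mathbb R^{d-2}$.

Multiply each entry of $h_I$ by $Z/(M\Gamma)$, evaluated at that row's query, and call the result $h'$. Lemma 7.4 gives $\|h'-h_I\|_2\le\delta\|h_I\|_2$. Since $\Gamma$ is even,
$$h'(\pm,s)=g_0(s)\pm o(s),\qquad g_0(s):=\frac{E(q(s))}{M\Gamma(q(s))},\qquad o(s):=\frac{O(q(s))}{M\Gamma(q(s))}.$$
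Consequently,
$$\langle h',b_I\rangle=2\langle g_0,\beta\rangle,\qquad\sqrt2\,\|g_0\|_2\le(1+\delta)\|h_I\|_2,\qquad\sqrt2\,\|\beta\|_2=\|b_I\|_2. \tag{8}$$

*Step 3: removing the oscillation.* Define
$$g(s):=\frac{\Lambda\widehat FG\sum_ly_l\cosh(v_l)\phi_l}{M\Gamma}\bigg|_{q=q(s)}.$$
By (7), $|g_0(s)-g(s)|\le\delta|g(s)|$ for all $s$.

As a function of $s$, the numerator of $g$ is a real combination of at most $16\|F\|_1\cdot6\cdot4r$ exponentials. The denominator is positive and has at most $2d$ terms. By the quotient rule, the numerator of $g'$ is a combination of at most $768\,d\,r\,\|F\|_1=K$ exponentials. This count holds for every $X$ and $y$.

By Part 1 of Fact 4.4, $g$ satisfies the hypothesis of Lemma 9.1. Therefore
$$|\langle g_0,\beta\rangle|\le|\langle g,\beta\rangle|+\delta\|g\|_2\|\beta\|_2\le2\delta\|g\|_2\|\beta\|_2\le\frac{2\delta}{1-\delta}\|g_0\|_2\|\beta\|_2.$$

*Step 4: summing the blocks.* Combining the last bound with (8), and using $\delta\le1/5$, gives
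$$|\langle h_I,b_I\rangle|\le\Big(\delta+\frac{2\delta(1+\delta)}{1-\delta}\Big)\|h_I\|_2\|b_I\|_2\le4\delta\|h_I\|_2\|b_I\|_2.$$
By Cauchy–Schwarz, all guard blocks together contribute at most $4\delta\|h\|_2\|b\|_2$. Adding Step 1 finishes the proof. ∎

### 9.3 The Full Loss

**Lemma 9.4.** *If the pair is $\kappa$-dominated, then all $X,Y$ satisfy*
$$\sqrt{L(X,Y)}\ge\Big(1-\frac{4(k+6)}r\Big)^{1/2}\|B\|_F-\kappa\sqrt{nd}\,\|Y\|.$$

*Proof.* Choose an orthonormal basis for the span of the value columns of $\widetilde H$. It has at most $r$ vectors. By Part 2 of Lemma 9.3, each such vector $h$ satisfies
$$\|B^\top h\|_2=\max_{\|z\|_2=1}\langle h,Bz\rangle\le5\delta\|B\|.$$
At most $k+5$ further vectors extend it to an orthonormal basis for the column space of $\widetilde H$. Let $\mathsf P$ be the orthogonal projection onto that space. Then
$$\|\mathsf PB\|_F^2\le(25\delta^2r+k+5)\|B\|^2\le(k+6)\|B\|^2\le\frac{4(k+6)}r\|B\|_F^2,$$
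where the first step sums over the basis, the second uses $\delta=1/(5r)$, and the third uses (5).

For every $Y$, we have $\|\widetilde HY-B\|_F^2\ge\|B\|_F^2-\|\mathsf PB\|_F^2$. Part 1 of Lemma 9.3 gives $\|(H-\widetilde H)Y\|_F\le\kappa\sqrt{nd}\,\|Y\|$. The triangle inequality completes the proof. ∎

## 10 Proofs of the Main Results

Sections 10.1 and 10.2 choose the parameters for the two lower bounds. Section 10.3 proves the upper bounds.

### 10.1 Hardness of Approximation

*Proof of Theorem 1.2.* Given an ETR-INV instance, take the pair from Part 2 of Lemma 5.2. Build the instance of Section 7 with $r=(8(k+6))^{\lceil1/\gamma\rceil}$. For fixed $\gamma$, this takes polynomial time.

If the system is satisfiable, Lemma 8.1 gives the Yes case. Otherwise Lemma 9.4 applies with $\kappa=0$. Since $r\le d\le2r$,
$$\frac{4(k+6)}r\le\frac{r^\gamma}{2r}\le d^{-1+\gamma},$$
which gives the No case. ∎

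### 10.2 Size of the Value Matrix

*Proof of Theorem 1.3.* Put $k=\lfloor\rho d/20\rfloor$ and $r=d-k-5$. For large $d$, we have $k\ge3$ and $4(k+6)/r\le\rho/2$. Build the instance from the pair in Part 1 of Lemma 5.2. That pair is separated, so $\mathrm{OPT}=0$ by Lemma 8.1.

Suppose $L(X,Y)\le(1-\rho)\|B\|_F^2$. Lemma 9.4 and (5) give
$$2^{-2^{k-2}}\sqrt{nd}\,\|Y\|\ge\big(\sqrt{1-\rho/2}-\sqrt{1-\rho}\big)\|B\|_F\ge\rho/4.$$
Since $n\le\mathrm{poly}(d)$, we obtain $\|Y\|\ge2^{2^{\Omega(d)}}$. ∎

**Corollary 10.1.** *Run gradient descent on these instances in exact arithmetic, with initial weights and step sizes bounded by $2^{\mathrm{poly}(d)}$. It needs $2^{\Omega(d)}$ steps to reach loss $(1-\rho)\|B\|_F^2$.*

*Proof.* We have $\nabla_YL=2H^\top(HY-B)$, and every entry of $H$ is a convex combination of entries of $A$. Each step therefore multiplies $1+\|Y\|$ by at most $2^{\mathrm{poly}(d)}$. Now apply Theorem 1.3. ∎

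### 10.3 Upper Bounds

*Proof of Theorem 1.4.* **Proof of Part 1.** Clear the denominators of $A_1$ and $A_2$, which only rescales $X$. Introduce positive variables $U_{a,b}$ standing for $\exp(X_{a,b})$, together with variables for their inverses. Then
$$\exp(A_1XA_2^\top)_{j,i}=\prod_{a,b\in[d]}U_{a,b}^{(A_1)_{j,a}(A_2)_{i,b}}.$$
Repeated squaring expresses these products by polynomially many quadratic equations. Further quadratic equations define the inverse row sums and the entries of $S(X)A_3Y$. Thus $L(X,Y)<c$ becomes a system of bounded degree and polynomial length. It is satisfiable exactly when $\mathrm{OPT}<c$.

For hardness, take $c=\|B\|_F^2/2$ in the reduction of Section 10.1, where $4(k+6)/r\le1/2$.

**Proof of Part 2.** Let $c'$ be the least multiple of $\epsilon$ that exceeds $\mathrm{OPT}$. It has $\mathrm{poly}(\ell)$ bits, since $0\le\mathrm{OPT}\le\|B\|_F^2$. Apply Fact 4.3 to the system from Part 1 with threshold $c'$. This bounds $Y$, every $U_{a,b}$ and every $U_{a,b}^{-1}$ by $2^{2^{\mathrm{poly}(\ell)}}$. Taking logarithms bounds $X$.

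**Proof of Part 3.** Suppose the regularized loss is at most $c$ at $(X,Y)$. Replace $Y$ by $A_3^+A_3Y$, where $A_3^+$ is the pseudoinverse. This preserves the regularized loss and gives
$$\|Y\|\le\|A_3^+\|\,\|W^{-1}\|\sqrt c\le2^{\mathrm{poly}(\ell)}.$$

It remains to find a short description of $X$. For each row $j$, fix a position $i_j$ at which that row of $A_1XA_2^\top$ is largest. Define the linear functions
$$\Delta_{j,i}(X'):=(A_1X'A_2^\top)_{j,i_j}-(A_1X'A_2^\top)_{j,i}.$$
For an integer $p\ge1$, impose the following constraints on $X'$.

- If $\Delta_{j,i}(X)\ge p$, require $\Delta_{j,i}(X')\ge p$.
- Otherwise, put $z=\lfloor2^p\Delta_{j,i}(X)\rfloor$ and require $z\le2^p\Delta_{j,i}(X')\le z+1$.

This rational linear system is satisfied by $X$, so it has a rational solution $X'$ of $\mathrm{poly}(\ell,p)$ bits. Passing from $X$ to $X'$ changes each $e^{-\Delta_{j,i}}$ by at most $2^{-p}$. In both cases, these numbers sum to at least $1$ in every row. Hence each entry of $S$ changes by at most $(n+1)2^{-p}$.

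Take $p=\mathrm{poly}(\ell)$ large enough, and round $Y$ to $p$ binary places. The result is a rational witness of polynomial length with regularized loss at most $c+\epsilon/4$. A verifier can evaluate this loss to within $\epsilon/4$ in polynomial time, after subtracting the largest logit in each row. It accepts if the computed value is at most $c+\epsilon/2$, which cannot happen when the loss is everywhere at least $c+\epsilon$. ∎
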